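# The nondispersive nonlinear optical fiber channel beyond the intermediate power range: stretched-exponential spectral broadening and bounded capacity of a noisy phase-compensating detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optical channel given by the nonlinear Schrödinger equation with zero dispersion and additive band-limited Gaussian noise. We work in continuous time, without sampling the equation or modifying its noise. Let $P_*$ be the upper end of the intermediate power range, and assume that this range is not empty. We prove three results for arbitrary input waveforms. First, as the launch power $P$ grows, the least possible bandwidth containing a fraction $\vartheta$ of the output power equals the noise bandwidth times $\exp[(c_0+o(1))(\vartheta P/P_*)^{1/3}]$, where $c_0=(3/2)^{1/3}\sqrt\pi/\Gamma(1/6)\approx0.3645$. Second, a detector that removes the nonlinear phase and then takes orthogonal projections at a fixed rate, each with additive Gaussian receiver noise, has capacity bounded independently of $P$. Third, without the phase removal the same detector has capacity at most $(\frac12+o(1))\log P$ per projection.

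## I. Introduction

Whether the Kerr nonlinearity puts a ceiling on the information rate of an optical fiber is an old question [1,2]. The fiber with zero dispersion is the standard test case, because the law of one output sample is known exactly [3]. The capacity of one sample grows as $\frac12\log P$ at very large power [4,5], and as $\log\log P$ in the strongly nonlinear part of the intermediate power range [6]. Reznichenko, Chernykh, Smirnov and Terekhov [7] extended the latter law to time-dependent pulses and to a detector that removes the nonlinear phase and projects on the pulse shape. Their analysis replaces continuous time by independent samples, and it stops at the upper end $P_*$ of the intermediate range.

Questions about the waveform require the joint law of the output at two close times. Kramer [8] computed the two-time correlator for a modified model, in which the noise is assumed to be jointly Wiener after the nonlinear rotation has been factored out. In that model he proved that the bandwidth grows at least as $\sqrt P$, and that a band-limited receiver with thermal noise has pre-log at most $1/2$. He pointed out that the original equation differs from this model and left it for further study. For the original equation we know of no converse that improves on the linear-channel bound $\log(1+\mathrm{SNR})$ of Ref. [9]. The growth of the bandwidth along the fiber is described as an open problem in Ref. [10].

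In this paper we treat the original equation, assuming only that the intermediate range is not empty. We find that $P_*$ marks the onset of chaos: above it, the outputs at nearby times separate exponentially along the fiber. The logarithm of the bandwidth then grows as $P^{1/3}$, and we find the exact coefficient. For the continuous-time detector of Ref. [7], with receiver noise added, we prove a nonlinear Shannon limit: its capacity is bounded over all input waveforms, whatever their power and bandwidth. We also prove Kramer's pre-log bound for the original equation.

The mechanism is known in the theory of random dynamical systems as shear-induced chaos [11–13], and the Lyapunov exponent that enters $c_0$ was computed by Ariaratnam and Xie [14]. Homogeneous Lyapunov functions for two-point motions go back to Baxendale and Stroock [15]. Bedrossian, Flynn and Punshon-Smith [16] used such functions as symbols of negative Sobolev norms to prove exponential mixing on compact manifolds, and we borrow this idea. Here the phase space is not compact, our decay estimate is polynomial, and the capacity bound depends on its exponent. That estimate is the main new ingredient.

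Section II describes the model. Section III establishes the statistics of the output signal. Section IV treats the bandwidth and Sec. V the capacity. Two lemmas are proved in the Appendices.

## II. Model of the signal propagation and detection

The signal obeys
$$\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z,t),\qquad \psi(0,t)=X(t),\qquad 0\le z\le L, \tag{1}$$
with $\gamma>0$. The noise is circular Gaussian, with bandwidth $W'=2\pi/\Delta$ and power $Q$ per unit length and unit frequency:
$$\mathbb E\,\eta(z,t)\bar\eta(z',t')=K\rho(t-t')\delta(z-z'),\qquad K=\frac Q\Delta,\qquad \rho(\tau)=\frac{\sin(\pi\tau/\Delta)}{\pi\tau/\Delta}.$$
Precisely, $\eta\,dz=\sqrt{K/2}\,(dB_1+i\,dB_2)$, where $B_1,B_2$ are independent real centered Gaussian fields with covariance $\min(z,z')\rho(t-t')$.

For each fixed $t$ one has [3]
$$\psi(z,t)=\big(X(t)+\hat B(z)\big)\exp\Big(i\gamma\int_0^z|\psi(z',t)|^2dz'\Big), \tag{2}$$
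where $\hat B$ is a complex Brownian motion with $\mathbb E|\hat B(z)|^2=Kz$. In particular, $\mathbb E|\psi(L,t)|^2=|X(t)|^2+KL$ for a given input. The motions $\hat B$ belonging to different times are in general not jointly Gaussian.

The intermediate power range of Refs. [6,7] is $KL\ll P\ll P_*$, where
$$P_*=\frac1{\gamma^2KL^3}=\frac{\Delta}{QL^3\gamma^2}.$$
**Throughout the paper we assume that $KL\le P_*$.**

The input is any measurable random function on $[0,T]$ that is independent of the noise and has finite average power $P=T^{-1}\int_0^T\mathbb E|X|^2dt$. Its bandwidth and shape are not restricted.

The detector first removes a fraction $\alpha\in[0,1]$ of the nonlinear phase:
$$Y_\alpha(t)=\psi(L,t)\,e^{-i\alpha\gamma L|\psi(L,t)|^2}.$$
For $T=NT_0$ it then computes
$$\widetilde C_j=\frac1{T_0}\int_0^T\overline{f_j(t)}\,Y_\alpha(t)\,dt+\mathsf n_j,\qquad j=1,\dots,N. \tag{3}$$
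The $f_j$ are any orthogonal functions on $\mathbb R$ with $\int|f_j|^2dt=T_0$. The receiver noises $\mathsf n_j$ are circular Gaussian with variance $\sigma^2>0$, independent of each other and of everything else.

Non-overlapping pulses with $\alpha=1$ give the continuous-time detector of Ref. [7], with receiver noise added. Sinc pulses with $\alpha=0$ give a band-limited receiver as in Ref. [8].

Logarithms are natural, and $\langle x\rangle=1+|x|$. The constants $C,c>0$ may depend on auxiliary parameters such as $p,q,\beta,\delta,\vartheta$. They never depend on the input, on $\alpha$, or on the physical parameters. We fix a smooth even function $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

## III. Statistics of the output signal

### A. Splitting of the output

Put
$$\lambda=\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)}\approx0.2893,\qquad \mathcal A_0=m\partial_k+\tfrac12k^2\partial_m^2,\qquad \xi=(m,k).$$
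Call a pair $(p,\beta)$ with $0<p<2$ and $\beta>0$ *admissible* if there is a smooth positive function $v$ on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $-p$, such that $\mathcal A_0v<-p\beta v$. This condition is open in $\beta$. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) There is a smooth function $\ell$ on $\mathbb R^2\setminus\{0\}$ with $\ell(a\xi)=\ell(\xi)+\log a$ for $a>0$ and $\mathcal A_0\ell=\lambda$.

(b) Every $\beta\in(0,\lambda)$ belongs to an admissible pair.

(c) Every $p\in(0,2)$ belongs to an admissible pair.

In this section the input is deterministic, and we write
$$\Lambda=\Lambda(t)=\big(2|X(t)|^2/P_*\big)^{1/3}.$$

**Theorem 1.** Let $(p,\beta)$ be admissible and $q<3/2$. For every input and every $\alpha\in[0,1]$ one can write $Y_\alpha=Y'+Y''$ so that
$$\mathbb E|Y'(t)|^2\le CP_*\langle\Lambda\rangle^{3-q}\langle\alpha\Lambda\rangle^{-p}, \tag{4}$$
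and, for all $\phi\in L^2$,
$$\mathbb E\Big|\int_0^T\bar\phi\,Y''dt\Big|^2\le C\Delta P_*\int_0^T|\phi|^2\langle\Lambda\rangle^3e^{-\beta\Lambda}dt. \tag{5}$$

We use the Wiener chaos expansion $F=\sum_{n\ge0}F_n$ of a square-integrable functional of a planar Brownian motion. If the motions $B,B'$ are jointly Wiener with correlation coefficient $\rho$, then [17]
$$\mathbb E\,F(B)\overline{G(B')}=\sum_n\rho^n\,\mathbb E\,F_n(B)\overline{G_n(B)}. \tag{6}$$
This applies to the original noises $B(\cdot,t)$ and $B(\cdot,t')$, with $\rho=\rho(t-t')$.

**Proposition 1.** Under the assumptions of Theorem 1, for all sufficiently large $\Lambda$,
$$\sum_{n\le e^{2\beta\Lambda}}\mathbb E\big|(Y_\alpha(t))_n\big|^2\le C|X(t)|^2\Lambda^{-q}\langle\alpha\Lambda\rangle^{-p}.$$

*Proof of Theorem 1.* Let $n(t)=\lfloor e^{2\beta\Lambda(t)}\rfloor+1\ge2$. Let $Y'(t)$ be the sum of the chaos components of order less than $n(t)$.

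For large $\Lambda$, (4) is Proposition 1. For bounded $\Lambda$ it follows from $\mathbb E|Y_\alpha|^2\le P_*\langle\Lambda\rangle^3$.

By (6) and the Cauchy–Schwarz inequality,
$$\big|\mathbb E\,Y''(t)\overline{Y''(t')}\big|\le|\rho(t-t')|^{\max(n(t),n(t'))}\big(\mathbb E|Y_\alpha(t)|^2\,\mathbb E|Y_\alpha(t')|^2\big)^{1/2}.$$
Multiply by $|\phi(t)\phi(t')|$, apply $ab\le(a^2+b^2)/2$, and integrate. Since $\int|\rho|^nd\tau\le C\Delta/\sqrt n$ for $n\ge2$, this gives (5). ∎

The rest of this section proves Proposition 1. We may take $q\ge1$. The conditions on $\beta$ and $q$ are open, so it suffices to prove the bound with $\beta$ replaced by $(1-3\delta)\beta$, for any small fixed $\delta>0$, and with an extra power of $\log\Lambda$.

### B. Reduction to a cylinder

Fix $t$, let $A=|X(t)|$, and set
$$z=\frac{Ls}\Lambda,\qquad \psi=A(1+\varepsilon y)e^{i\theta},\qquad \varepsilon^2=\frac{KL}{2\Lambda A^2}=\frac{KL}{P_*\Lambda^4}.$$
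Then $\varepsilon\le\Lambda^{-2}$ and $2\gamma A^2L\varepsilon=\Lambda$. With the $B_j$ rescaled to standard Brownian motions in $s\in[0,\Lambda]$, Eq. (1) takes the Stratonovich form
$$\begin{aligned}dy&=\cos\theta\circ dB_1+\sin\theta\circ dB_2,\\ d\theta&=\Omega(y)\,ds+b(y)\,(-\sin\theta\circ dB_1+\cos\theta\circ dB_2).\end{aligned} \tag{7}$$
Here $y(0)=0$, $b=\varepsilon/(1+\varepsilon y)$ and $\Omega=(1+\varepsilon y)^2/(2\varepsilon)$. Also $\gamma L|\psi|^2=\Lambda\Omega(y)$.

Put $H=\Lambda^{1/2}\log\Lambda$. From now on we use in (7) the cut-off coefficients
$$b=\frac{\varepsilon\chi(y/H)}{1+\varepsilon y},\qquad \Omega=\frac1{2\varepsilon}+y+\Omega_1,\qquad \Omega_1=\tfrac12\varepsilon y^2\chi(y/H).$$
Then (7) defines a diffusion $x=(\theta,y)$ on the whole cylinder. Define
$$\varphi(x)=\chi(y/H)(1+\varepsilon y)e^{i\theta-i\alpha\Lambda\Omega(y)},\qquad F=\varphi(x(\Lambda)).$$

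In Itô form, the only additional drift in (7) is $b/2$ in the equation for $y$. So $y$ is a Brownian motion with drift $b(y)/2=O(\Lambda^{-2})$, and it reaches $\pm H$ before time $\Lambda$ with probability at most $Ce^{-c\log^2\Lambda}$. Outside this event, $Y_\alpha=AF$. The fourth moments of $Y_\alpha/A$ and $F$ are bounded, so
$$\mathbb E|Y_\alpha/A-F|^2\le Ce^{-c\log^2\Lambda}. \tag{8}$$
It is therefore enough to estimate the chaos components of $F$.

### C. Equation for the correlator

Set
$$R=e^{(1-3\delta)\beta\Lambda},\qquad\kappa=R^{-2}.$$
Let $x_1(s),x_2(s)$ solve (7) from the points $x_1,x_2$, driven by noises with correlation $1-\kappa$. Put $J(y)=\exp\int_0^yb$, which lies in $[\frac12,2]$ for large $\Lambda$, and define
$$\Xi_s(x_1,x_2)=\sqrt{J(y_1)J(y_2)}\;\mathbb E\,\varphi(x_1(s))\overline{\varphi(x_2(s))}.$$

Write each noise as $\sqrt{1-\kappa}$ times a common motion plus $\sqrt\kappa$ times an independent one. Conditioning on the common motion shows that $\Xi_s$ is the kernel of a positive operator on $L^2(d\theta\,dy)$.

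This kernel is smooth and decreases rapidly with all its derivatives. Indeed, the coefficients of (7) have bounded derivatives, so the derivatives of the flow have bounded moments [18]. Moreover, $\varphi$ has compact support and the increments of $y$ have Gaussian tails. This justifies the operations with traces below.

After conjugation by $\sqrt J$, the vector fields in (7) become the real skew-symmetric operators
$$\begin{aligned}D_0&=\Omega\,\partial_\theta,\\ D_1&=\cos\theta\,\partial_y-b\,(\sin\theta\,\partial_\theta+\tfrac12\cos\theta),\\ D_2&=\sin\theta\,\partial_y+b\,(\cos\theta\,\partial_\theta-\tfrac12\sin\theta).\end{aligned}$$
The backward Kolmogorov equation for the pair $(x_1,x_2)$ reads
$$\dot\Xi=[D_0,\Xi]+\tfrac12\sum_{j=1,2}\big(D_j^2\Xi+\Xi D_j^2-2(1-\kappa)D_j\Xi D_j\big).$$
Hence $\mathcal M_s(G)=\operatorname{tr}(G\,\Xi_s)$ satisfies
$$\frac d{ds}\mathcal M_s(G)=\mathcal M_s\Big([G,D_0]+\tfrac12\sum_j[D_j,[D_j,G]]-\kappa\sum_jD_j^*GD_j\Big). \tag{9}$$
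The last term is nonpositive whenever $G\ge0$. In particular, $\mathcal M_s(1)$ is nonincreasing.

We apply (9) to Fourier multipliers $G(m,k)$, where $m=-i\partial_\theta\in\mathbb Z$ and $k=-i\partial_y\in\mathbb R$. If $b$ and $\Omega_1$ are set to zero, the commutator terms in (9) give exactly the multiplier
$$\mathcal AG=m\partial_kG+\tfrac12k^2\big[G(m+1,k)+G(m-1,k)-2G(m,k)\big].$$
We write the actual commutator terms as $\mathcal AG+\mathcal EG$. For $a\ge1$ let $w_a=(1+|\xi|/a)^{-p}$. The following lemma is proved in Appendix B.

**Lemma 2.**

(a) Let $w=w_a$ or $w=1$. If $G\in C^2(\mathbb R^2)$ and $|\nabla^jG|\le C\langle\xi\rangle^{-j}w$ for $j=0,1,2$, then, uniformly in $a$,
$$|\mathcal M_s(\mathcal EG)|\le C\varepsilon H\,\mathcal M_s(w).$$

(b) If $G$ is smooth in $k$ and supported in $|\xi|\le5$, then
$$|\mathcal M_s(\mathcal EG)|\le C\big(\varepsilon\sup|G|+\varepsilon H^2\sup|mG|\big)\mathcal M_s(w_1).$$

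Note that $\varepsilon H\Lambda$, $\varepsilon H^2$ and $\varepsilon\Lambda^q$ all tend to zero as $\Lambda\to\infty$.

We also need the initial values. We have $\sqrt J\varphi=e^{i\theta-i\alpha\Lambda y}g(y)$, where $g$ is supported in $|y|\le2H$ and $|g|+|g'|\le C$. So $\Xi_0$ is carried by the mode $m=1$. Since $w_1\le\langle\alpha\Lambda\rangle^{-p}\langle k+\alpha\Lambda\rangle^2$,
$$\mathcal M_0(1)\le CH,\qquad \mathcal M_0(w_1)\le CH\langle\alpha\Lambda\rangle^{-p}. \tag{10}$$

### D. Decay of the correlator

The following picture is only a guide to the proof. The operator $\mathcal A$ generates a process in which $\dot k=m$ and $m$ jumps by $\pm1$ at total rate $k^2$. The process escapes to infinity exponentially fast, unless it is caught at $m=0$, $k^2\lesssim1/\Lambda$. Being caught costs a factor of about $\Lambda^{-3/2}$. Phase removal moves the starting point to $k=-\alpha\Lambda$, which costs about $\Lambda^{-2}$ more. Together these factors outweigh the growth $|X|^2\propto\Lambda^3$.

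**Step 1: exponential escape.** Take $v$ from the definition of admissibility. Taylor's formula gives $\mathcal Av=\mathcal A_0v+O(|\xi|^{-p-2})$. Hence $\mathcal Av\le-p\beta v$ for $|\xi|\ge R_0$, with some $R_0\ge2$.

Let $\Psi$ be smooth, concave and nondecreasing, with $\Psi(u)=u$ for $u\le1$ and $\Psi$ constant for $u\ge2$. Put
$$G_a=\Psi(a^pv),$$
extended to $\xi=0$ by continuity. Since $G_a(\xi)=G_1(\xi/a)$, we have $cw_a\le G_a\le Cw_a$, and $G_a$ satisfies the hypothesis of Lemma 2(a) with $w=w_a$.

Choose $R_1\ge1$ so that $R_1^pv>2$ for $|\xi|\le R_0$. For $a\ge R_1$,
$$\mathcal AG_a\le-p\beta\,a^pv\,\Psi'(a^pv)=-\beta a\,\partial_aG_a. \tag{11}$$
For $|\xi|\ge R_0$ this follows from the concavity of $\Psi$. For $|\xi|<R_0$ it holds because $G_a$ is locally constant and equal to its maximum.

Take $a(s)=R_1e^{\beta(s-s_1)}$. By (9), (11) and Lemma 2(a),
$$\frac d{ds}\mathcal M_s(G_{a(s)})\le C\varepsilon H\,\mathcal M_s(G_{a(s)}).$$
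As $\varepsilon H\Lambda\to0$, we obtain
$$\mathcal M_s(w_R)\le C\mathcal M_{s_1}(w_1)\qquad\text{if } s_1=s-\beta^{-1}\log(R/R_1)\ge0,\quad s\le\Lambda. \tag{12}$$

**Step 2: the trap.** Choose $R_2$ so that $R_1^pv\le1$ for $|\xi|\ge R_2-1$, and put
$$V=G_{R_1}-c_1\chi(|\xi|/R_2)(m^2+mk).$$
Observe that $\mathcal A(m^2+mk)=|\xi|^2$. For $|\xi|\le R_2-1$, (11) therefore gives $\mathcal AV\le-c_1|\xi|^2$. For $|\xi|\ge R_2-1$ we have $\mathcal AG_{R_1}\le-p\beta G_{R_1}$, while the second term of $V$ contributes $O(c_1)$ on a compact set. So for a small fixed $c_1>0$,
$$cw_1\le V\le Cw_1,\qquad \mathcal AV\le-c\min(1,|\xi|^2)\,w_1. \tag{13}$$

This bound degenerates at the origin, so we add a second weight. Let
$$h_0(k)=\frac{\chi(k)}{(k^2+1/\Lambda)^q},\qquad h_1(k)=\chi(k/2)\int_k^\infty\tfrac12u^2h_0(u)\,du.$$
Because $q<3/2$, we have $0\le h_1\le C$ and $h_1'=-\frac12k^2h_0+O(1)$, uniformly in $\Lambda$.

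Define $\Theta(0,k)=h_0(k)$, $\Theta(\pm1,k)=h_1(\pm k)$, and $\Theta=0$ for other $m$. Then
$$\begin{aligned}\mathcal A\Theta(0,k)&=-k^2h_0+\tfrac12k^2\big(h_1(k)+h_1(-k)\big),\\ \mathcal A\Theta(\pm1,k)&=h_1'(\pm k)+\tfrac12k^2h_0-k^2h_1(\pm k)\le C,\\ \mathcal A\Theta(\pm2,k)&=\tfrac12k^2h_1(\pm k)\le C.\end{aligned}$$
Moreover, $\mathcal A\Theta$ vanishes for $|m|>2$ or $|k|>4$. By (13), for a large fixed $M$ the weight $U=\Theta+MV$ satisfies
$$\mathcal AU-\frac U\Lambda\le-\Big(k^2+\frac1\Lambda\Big)h_0\,\mathbf 1_{m=0}-\min(1,|\xi|^2)\,w_1\le-\tfrac12w_1 .$$
In the last inequality we used $(k^2+1/\Lambda)^{1-q}\ge\frac12$ for $|k|\le1$.

By Lemma 2,
$$|\mathcal M_s(\mathcal EU)|\le C(\varepsilon H+\varepsilon\Lambda^q+\varepsilon H^2)\,\mathcal M_s(w_1)=o(1)\,\mathcal M_s(w_1).$$
Thus (9) gives $\frac d{ds}\mathcal M_s(U)\le\mathcal M_s(U)/\Lambda$. On the mode $m=1$ we have $U\le Cw_1$, and so
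$$\mathcal M_s(U)\le C\mathcal M_0(w_1),\qquad 0\le s\le\Lambda. \tag{14}$$

Let $\mu=\Lambda^{-1}\log^2\Lambda$. On the set $\{m=0,\ k^2\le\mu\}$ we have $U\ge(2\mu)^{-q}$. Hence, on all of $\mathbb Z\times\mathbb R$,
$$\min(1,|\xi|^2)\,w_1\ge\mu w_1-\mu(2\mu)^qU.$$
Combining this with (9), (13), (14) and $\varepsilon H=o(\mu)$ gives
$$\frac d{ds}\mathcal M_s(V)\le-c\mu\,\mathcal M_s(V)+C\mu^{1+q}\mathcal M_0(w_1).$$
For $\delta\Lambda\le s\le\Lambda$ the factor $e^{-c\mu s}$ is smaller than any power of $\Lambda$. Therefore
$$\mathcal M_s(w_1)\le C\mu^q\mathcal M_0(w_1),\qquad \delta\Lambda\le s\le\Lambda. \tag{15}$$

**Step 3: damping of large $|\xi|$.** The last term of (9) damps large $k$, because
$$\sum_jD_j^*D_j=(\partial_y-b/2)^*(\partial_y-b/2)+b^2m^2\ge\tfrac12k^2-1.$$
To damp large $m$ as well, we add a cross term, as in hypocoercivity [19]. Let
$$Z=\frac{mk}{R^2+|\xi|^2}.$$
Then $|Z|\le\frac12$, and Lemma 2(a) applies to $Z$ with $w=1$. Direct differentiation gives
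$$\mathcal AZ\ge\frac{m^2}{R^2+|\xi|^2}-\frac{Ck^2}{R^2}.$$
Take $G=M'-Z$ with a large fixed $M'$, and recall that $\kappa=R^{-2}$. For large $\Lambda$, (9) gives
$$\frac d{ds}\mathcal M_s(G)\le\mathcal M_s\Big(\frac14-\frac{|\xi|^2}{R^2+|\xi|^2}\Big)\le-\frac14\mathcal M_s(1)+\mathcal M_s(\mathbf 1_{|\xi|\le R})\le-c\mathcal M_s(G)+C\mathcal M_s(w_R).$$

Integrate this from $(1-2\delta)\Lambda$ to $s_*=(1-\delta)\Lambda$. On this interval the time $s_1$ in (12) is at least $\delta\Lambda$. So (10), (12) and (15) yield
$$\mathcal M_{s_*}(1)\le Ce^{-c\Lambda}\mathcal M_0(1)+C\mu^q\mathcal M_0(w_1)\le CH\mu^q\langle\alpha\Lambda\rangle^{-p}. \tag{16}$$

**Step 4: a single initial point.** Let $F$ and $F'$ be obtained from the same initial point with the two correlated noises. Apply the Markov property at time $\delta\Lambda$. Positivity gives
$$2|\Xi_{s_*}(x_1,x_2)|\le\Xi_{s_*}(x_1,x_1)+\Xi_{s_*}(x_2,x_2),$$
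and hence
$$\mathbb E\,F\bar F'\le C\,\mathbb E\,\Xi_{s_*}\big(x(\delta\Lambda),x(\delta\Lambda)\big).$$
By rotation invariance, $\Xi_{s_*}(x,x)$ depends only on $y$.

By Girsanov's theorem, the law of the path $y$ up to time $s\le\Lambda$ has density
$$\sqrt{J(y(s))}\,\exp\Big(-\int_0^s\big(b'/4+b^2/8\big)ds'\Big)\le C$$
with respect to Wiener measure. So the density of $y(\delta\Lambda)$ is at most $C\Lambda^{-1/2}$. Together with (6) and (16), this gives
$$\sum_n(1-R^{-2})^n\,\mathbb E|F_n|^2=\mathbb E\,F\bar F'\le C\Lambda^{-1/2}\mathcal M_{s_*}(1)\le C\Lambda^{-q}(\log\Lambda)^{2q+1}\langle\alpha\Lambda\rangle^{-p}.$$
For $n\le R^2$ the weight on the left is at least $1/4$. In view of (8), Proposition 1 follows. ∎

## IV. Bandwidth of the output signal

The spectral density of the fiber output is
$$S(\omega)=\frac1{2\pi T}\,\mathbb E\Big|\int_0^TY_0(t)e^{i\omega t}dt\Big|^2,\qquad \int S\,d\omega=P+KL.$$
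For $0<\vartheta<1$, let $W_\vartheta$ be the infimum of the measures of the frequency sets that carry at least a fraction $\vartheta$ of this power. Put $c_0=2^{1/3}\lambda$.

**Theorem 2.** Fix $\vartheta$ and let $P/P_*\to\infty$.

(a) Uniformly in $T$ and in all inputs of average power $P$,
$$\log(W_\vartheta/W')\ge(c_0-o(1))\,(\vartheta P/P_*)^{1/3}.$$

(b) For $T\ge\Delta$, some inputs attain this bound asymptotically. For the constant input,
$$\log(W_\vartheta/W')=(c_0+o(1))\,(P/P_*)^{1/3}.$$

*Proof of (a).* Fix $0<\vartheta_1<\vartheta$ and $0<\beta<\lambda$, and put $\Lambda_1=(2\vartheta_1P/P_*)^{1/3}$. By Lemma 1(b) we may apply Theorem 1, conditionally on the input, with this $\beta$ and with $q=1$. Let $I=\{t:|X(t)|^2>\vartheta_1P\}$ and write
$$Y_0=Y_0\mathbf 1_{I^c}+Y'\mathbf 1_I+Y''\mathbf 1_I.$$
The first term has average power at most $\vartheta_1P+KL$. By (4), the second has average power at most $CP/\Lambda_1$. By (5), the third has spectral density at most $C\Delta Pe^{-\beta\Lambda_1}$.

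If a set of measure $W$ carries the fraction $\vartheta$, the triangle inequality gives
$$\sqrt{\vartheta P}\le\sqrt{\vartheta_1P+KL}+\sqrt{CP/\Lambda_1}+\sqrt{CW\Delta Pe^{-\beta\Lambda_1}}.$$
Hence $W\ge cW'e^{\beta\Lambda_1}$ for large $P/P_*$. Now let $\vartheta_1\uparrow\vartheta$ and $\beta\uparrow\lambda$.

For the constant input, the same argument works with any $\vartheta_1<1$, because $I^c$ is empty. This gives the lower bound in (b). ∎

The upper bounds need the fact that trajectories do not separate faster than at rate $\lambda$.

**Lemma 3.** Fix $\beta>\lambda$. Suppose that $X(t)=X(t')=A$ and $|t-t'|\le\frac12\Delta e^{-\beta\Lambda}$. Then $\mathbb E|Y_0(t)-Y_0(t')|^2=o(A^2)$ as $\Lambda\to\infty$, uniformly in such $t,t'$.

*Proof.* The two noises have correlation $1-\kappa$ with $\kappa\le e^{-2\beta\Lambda}$. Consider the corresponding solutions of (7). In this proof only, let
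$$\xi=(m,k)=(y_1-y_2,\ \theta_1-\theta_2),$$
with the angles lifted to $\mathbb R$. Then $\xi(0)=0$.

The Itô drifts of $m$ and $k$ are $O(\varepsilon|m|)$ and $m+O(\varepsilon H|m|)$. Their quadratic variations grow at the rates
$$2\big(1-(1-\kappa)\cos k\big)=k^2+O(k^4+\kappa)\qquad\text{and}\qquad O\big(\varepsilon^2(|\xi|^2+\kappa)\big).$$
Put $d=\Lambda e^{-\beta\Lambda}$, and stop at the first time $\tau$ when $|\xi|=1/\Lambda$. Before $\tau$, the drift of a function of $\xi$ is given by $\mathcal A_0$ up to two kinds of error: first-order terms with coefficients $o(|\xi|)$, and second-order terms with coefficients $o(|\xi|^2+d^2)$.

Choose $\beta_1\in(\lambda,\beta)$ and let
$$u=\big(1-\chi(|\xi|/d)\big)e^{p\ell(\xi)}$$
with $p>0$ small. For $|\xi|\ge2d$, Lemma 1(a) bounds the drift of $u$ by $(p\lambda+Cp^2+o(1))u\le p\beta_1u$. For $|\xi|\le2d$ the drift is at most $Cd^p$. Gronwall's inequality gives
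$$\mathbb E\,u\big(\xi(\Lambda\wedge\tau)\big)\le Cd^pe^{p\beta_1\Lambda}.$$
Since $u\ge c\Lambda^{-p}$ at time $\tau$,
$$\Pr(\tau\le\Lambda)\le C\Lambda^{2p}e^{-p(\beta-\beta_1)\Lambda}\to0.$$
If $\tau>\Lambda$ and neither path reaches $|y|=H$, then $|Y_0(t)-Y_0(t')|\le CA/\Lambda$. The fourth moments of $Y_0/A$ are bounded, so the claim follows. ∎

*Proof of Theorem 2(b).* Let the input equal a constant $A$ on $[0,T_1]$, where $T_1$ is a fixed fraction of $T$. Let $\Lambda$ correspond to $A$, and put $Y^\circ=Y_0\mathbf 1_{[0,T_1]}$. Norms below are taken in $L^2$ over both time and the noise.

Fix $\beta>\lambda$, put $\omega_0=2e^{\beta\Lambda}/\Delta$, and let $\Pi$ be the projection on the band $|\omega|\le\omega_0$. For $|\omega|\ge\omega_0$, the average of $|e^{i\omega\tau}-1|^2$ over $0\le\tau\le1/\omega_0$ is at least $2(1-\sin1)$. Plancherel's theorem and Lemma 3 give
$$\|Y^\circ-\Pi Y^\circ\|^2\le C\sup_{0\le\tau\le1/\omega_0}\|Y^\circ(\cdot+\tau)-Y^\circ\|^2=o(\|Y^\circ\|^2).$$
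The end points contribute only $O(A^2/\omega_0)$, which is negligible because $T\ge\Delta$. Taking $T_1=T$ and letting $\beta\downarrow\lambda$ proves the statement on the constant input.

To attain (a), take $A^2=\vartheta_1P$ with $\vartheta<\vartheta_1<1$, and take $\vartheta/\vartheta_1<T_1/T<1$. Place the remaining input energy in $[T_1,T]$. Then
$$\|\Pi Y_0\|\,\|Y^\circ\|\ge|(Y_0,\Pi Y^\circ)|\ge\|Y^\circ\|^2-\|Y_0\|\,\|Y^\circ-\Pi Y^\circ\|.$$
Thus $\|\Pi Y_0\|^2\ge(1-o(1))\vartheta_1PT_1$, which exceeds $\vartheta(P+KL)T$ for large $P/P_*$. Hence $W_\vartheta\le2\omega_0$. Let $\vartheta_1\downarrow\vartheta$ and $\beta\downarrow\lambda$. ∎

Theorem 2 has a consequence for every receiver, of any bandwidth, that observes the fiber output in white Gaussian noise of density $N_0$. Such a receiver obtains at most $(P+KL)/N_0$ nats per unit time. Its rate divided by the occupied bandwidth $W_\vartheta/2\pi$ is therefore at most
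$$\frac{\Delta P_*}{N_0}\exp\Big[-(c_0-o(1))(\vartheta P/P_*)^{1/3}\Big].$$

## V. Entropies and mutual information

Let $\mathcal C_\alpha(P)$ be the supremum of $N^{-1}I(X;\widetilde C_1,\dots,\widetilde C_N)$ over all $N$, all orthogonal families $f_j$ in (3), and all inputs of average power at most $P$. By Fano's inequality, it bounds the rate per projection of every reliable code.

**Theorem 3.**

(a) There is an absolute constant $C$ such that, for all $0<\alpha\le1$ and all $P$,
$$\mathcal C_\alpha(P)\le\log\Big[1+\frac C{\alpha^2}\Big(1+\frac\Delta{T_0}\Big)\frac{P_*}{\sigma^2}\Big].$$

(b) For every $r\in(\frac12,1)$ there is a constant $C_r$ such that
$$\mathcal C_0(P)\le\log\Big[1+C_r\Big(1+\frac\Delta{T_0}+\Big(\frac P{P_*}\Big)^r\Big)\frac{P_*}{\sigma^2}\Big].$$
In particular, $\limsup_{P\to\infty}\mathcal C_0(P)/\log P\le\frac12$.

(c) There is an absolute constant $C$ such that
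$$\sup_P\mathcal C_1(P)\ge\frac12\log\frac{P_*}{\sigma^2+KL}-C.$$

*Proof.* Let $P_{\rm rec}=N^{-1}\sum_j\mathbb E|\widetilde C_j-\mathsf n_j|^2$. The output entropy is at most $N\log\pi e(P_{\rm rec}+\sigma^2)$. The conditional entropy given $X$ is at least $N\log\pi e\sigma^2$. Hence the mutual information is at most $N\log(1+P_{\rm rec}/\sigma^2)$.

Apply Theorem 1 conditionally on the input. Use Bessel's inequality and (4) for $Y'$, and use (5) for $Y''$. Since $\langle\Lambda\rangle^3e^{-\beta\Lambda}\le C$,
$$P_{\rm rec}\le\frac{CP_*}T\int_0^T\mathbb E\big[\langle\Lambda\rangle^{3-q}\langle\alpha\Lambda\rangle^{-p}\big]dt+C\frac\Delta{T_0}P_*.$$

For (a), take $q=5/4$ and $p=7/4$, which Lemma 1(c) allows. The integrand is then at most $\alpha^{-2}$.

For (b), take $q=3(1-r)$. The integrand is at most $C\,[1+\mathbb E(|X|^2/P_*)^r]$, and Jensen's inequality gives the claim.

For (c), note that by (2)
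$$Y_1=(X+\hat B(L))e^{i\Phi},\qquad \Phi=\gamma\int_0^L\big(|\psi(z)|^2-|\psi(L)|^2\big)dz.$$
For a given input, $\mathbb E\Phi^2\le C\gamma^2KL^3(|X|^2+KL)$. Using $|Y_1-X|\le|\hat B(L)|+|X||\Phi|$ and $KL\le P_*$, we get
$$\mathbb E|Y_1-X|^2\le C\big(KL+|X|^4/P_*\big).$$
Send $X=\sum_jC_jf_j$ with rectangular pulses and independent circular Gaussian symbols of variance $P=\sqrt{P_*(\sigma^2+KL)}$. Then
$$\mathbb E|\widetilde C_j-C_j|^2\le C(\sigma^2+KL).$$
The entropy of the symbols is $N\log\pi eP$. Their entropy given the outputs is at most $N\log[\pi eC(\sigma^2+KL)]$. Subtracting gives (c). ∎

Suppose that $T_0\ge\Delta$ and $KL\le\sigma^2\le P_*$. Then the supremum of the capacity of the detector with $\alpha=1$ lies between $\frac12\log(P_*/\sigma^2)$ and $\log(P_*/\sigma^2)$, up to additive absolute constants.

## VI. Conclusion

We have analyzed the continuous-time nondispersive channel above the intermediate power range, under the condition $KL\le P_*$. Almost all of the power launched far above $P_*$ is spread over a band that is exponentially wide in $(\gamma^2KP)^{1/3}L$. The exponent is sharp, and the growth is much faster than the $\sqrt P$ scaling found for the jointly Wiener model.

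After phase removal, a filter of fixed rate $1/T_0\le1/\Delta$ collects at most a constant multiple of $P_*$, whatever is launched. With receiver noise, its capacity is therefore bounded. The same power $P_*$ that limits the perturbative calculation of Ref. [7] thus sets the ceiling for this detector.

The capacity bounds concern the integral in (3) and require $\sigma^2>0$. They do not apply to noiseless point samples, whose intensities carry $\frac12\log P$ nats. We have not closed the factor of two between parts (a) and (c) of Theorem 3, and we do not claim that the pre-log in part (b) is attained. All results concern Eq. (1), which neglects dispersion and assumes that loss is compensated at all frequencies.

## Appendix A: Proof of Lemma 1

**(a)** We seek $\ell=\log|k|+g(u)$ with $u=m/k$. For $\phi=g'$, the equation $\mathcal A_0\ell=\lambda$ becomes
$$\tfrac12\phi'-u^2\phi+u=\lambda.$$
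It is solved by
$$\phi(u)=2\int_u^\infty(x-\lambda)e^{-\frac23(x^3-u^3)}dx=2\int_0^\infty(u+x-\lambda)e^{-2x(u+x/2)^2-x^3/6}dx.$$

It remains to check smoothness across $k=0$. Put $t=1/u$ and substitute $x=t^2x'$ in the second integral. This gives $\phi(1/t)=t\tilde\phi(t)$, where
$$\tilde\phi(t)=2\int_0^\infty(1+t^3x'-\lambda t)\,e^{-2x'(1+t^3x'+t^6x'^2/3)}dx'.$$
The bracket in the exponent is at least $1/4$. So $\tilde\phi$ is smooth on $\mathbb R$, and $\tilde\phi(0)=1$.

Now $\ell=\log|m|+[\log|t|+g(1/t)]$, and the expression in square brackets has the smooth derivative $(1-\tilde\phi(t))/t$. Its jump at $t=0$ is
$$\lim_{a\to\infty}\int_{-a}^a\phi\,du=\sqrt{2\pi}\int_0^\infty\Big(\frac x2-\lambda\Big)x^{-1/2}e^{-x^3/6}dx.$$
To obtain this formula, write $u+x-\lambda=(u+x/2)+(x/2-\lambda)$. The $u$-integral of $(u+x/2)e^{-2x(u+x/2)^2}$ over $[-a,a]$ is at most $C\sqrt x$ in modulus and tends to zero. The other part tends to a Gaussian integral. Dominated convergence applies to both.

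The jump vanishes precisely for $\lambda=\frac12 6^{1/3}\Gamma(1/2)/\Gamma(1/6)$. This is the exponent of Ref. [14].

**(b)** For $v=e^{-p\ell}$,
$$\mathcal A_0v=\big(-p\lambda+\tfrac12p^2k^2(\partial_m\ell)^2\big)v.$$
The function $k\partial_m\ell$ is bounded, so any sufficiently small $p$ works.

**(c)** Consider Kolmogorov's kernel, written in the variables $m$ and $k^3/3$:
$$\mathcal N_\tau(m,k)=\frac1{\tau^2}\exp\Big(-\frac{2m^2}\tau-\frac{2mk^3}{\tau^2}-\frac{2k^6}{3\tau^3}\Big).$$
The exponent is a negative definite form in $(m\tau^{-1/2},k^3\tau^{-3/2})$. Differentiation shows that $\mathcal A_0\mathcal N_\tau=k^2\partial_\tau\mathcal N_\tau$.

For every $p>0$, the function
$$v_p=\int_0^\infty\tau^{1-p/2}\mathcal N_\tau\,d\tau$$
is smooth and positive on $\mathbb R^2\setminus\{0\}$, and homogeneous of degree $-p$. For $p<2$, integration by parts gives
$$\mathcal A_0v_p=-(1-p/2)\,k^2v_{p+2}\le-ck^2|\xi|^{-p-2}.$$
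Also,
$$\mathcal A_0\big(mk|\xi|^{-p-2}\big)=m^2|\xi|^{-p-2}+O\big(k^2|\xi|^{-p-2}\big).$$
Hence, for small $c_2>0$, the function $v=v_p-c_2\,mk|\xi|^{-p-2}$ is positive and satisfies $\mathcal A_0v\le-c|\xi|^{-p}\le-c'v$. ∎

## Appendix B: Proof of Lemma 2

For $\zeta=(n,\nu)\in\mathbb Z\times\mathbb R$, let $e_\zeta$ denote multiplication by $e^{i(n\theta+\nu y)}$. Then $G(\xi)e_\zeta=e_\zeta G(\xi+\zeta)$.

Each of our weights satisfies $w(\xi+\zeta)\le\langle\zeta\rangle^2w(\xi)$. If a multiplier $\mathsf a$ satisfies $|\mathsf a|\le w$, the Cauchy–Schwarz inequality in Fourier space gives $|(g,e_\zeta\mathsf ag)|\le\langle\zeta\rangle(g,wg)$. Since $\Xi_s$ is positive,
$$|\mathcal M_s(e_\zeta\mathsf a)|\le\langle\zeta\rangle\,\mathcal M_s(w). \tag{B1}$$

Call an operator $E=e_\zeta l(\xi)$ with $l\in\{1,m,k\}$ *elementary*. The parts of $D_1,D_2$ that do not contain $b$ are fixed finite combinations of elementary operators. The parts containing $b$ are finite combinations of integrals of elementary operators against $\hat b(\nu)\,d\nu$, with $n=\pm1$. Similarly, $\Omega_1\partial_\theta$ is an integral of $ie_{(0,\nu)}m$ against $\hat\Omega_1(\nu)\,d\nu$.

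The functions $b/\varepsilon$ and $\Omega_1/(\varepsilon H^2)$ are uniformly smooth, compactly supported functions of $y/H$. So for each fixed $j$,
$$\int\langle\nu\rangle^j|\hat b|\,d\nu\le C\varepsilon,\qquad \int\langle\nu\rangle^j|\hat\Omega_1|\,d\nu\le C\varepsilon H^2,\qquad \int|\nu|\langle\nu\rangle^j|\hat\Omega_1|\,d\nu\le C\varepsilon H. \tag{B2}$$

The operator $\mathcal EG$ is the sum of $[G,\Omega_1\partial_\theta]$ and of double commutators that contain at least one factor $b$. For elementary $E$ and $E'=e_{\zeta'}l'$,
$$[E,G]=e_\zeta\mathsf a_1,\qquad \mathsf a_1(\xi)=l(\xi)\big(G(\xi)-G(\xi+\zeta)\big),$$
$$[E',[E,G]]=e_{\zeta+\zeta'}\mathsf a_2,\qquad \mathsf a_2(\xi)=l'(\xi+\zeta)\,\mathsf a_1(\xi)-l'(\xi)\,\mathsf a_1(\xi+\zeta').$$

**(a)** The mean value theorem and the hypothesis on $G$ give
$$|\mathsf a_1|+\langle\xi\rangle|\nabla\mathsf a_1|\le C|\zeta|\langle\zeta\rangle^4w.$$
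A second application gives
$$|\mathsf a_2|\le C\langle\zeta\rangle^6\langle\zeta'\rangle^4w.$$
By (B1) and (B2), the term containing $\Omega_1$ contributes at most $C\varepsilon H\mathcal M_s(w)$. The double commutators contribute at most $C\varepsilon\mathcal M_s(w)$.

**(b)** The symbol $\mathsf a_2$ vanishes unless $|\xi|\le5+|\zeta|+|\zeta'|$. Therefore
$$|\mathsf a_2|\le C\sup|G|\,\langle\zeta\rangle^4\langle\zeta'\rangle^4w_1.$$
In the term containing $\Omega_1$ we have $l=m$ and $\zeta=(0,\nu)$, so
$$|\mathsf a_1|\le C\sup|mG|\,\langle\nu\rangle^2w_1.$$
The claim follows from (B1) and (B2). ∎

## References

[1] P. P. Mitra and J. B. Stark, Nature **411**, 1027 (2001).

[2] R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini, and B. Goebel, J. Lightwave Technol. **28**, 662 (2010).

[3] A. Mecozzi, J. Lightwave Technol. **12**, 1993 (1994).

[4] K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich, and S. K. Turitsyn, Phys. Rev. Lett. **91**, 203901 (2003).

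[5] M. I. Yousefi and F. R. Kschischang, *On the per-sample capacity of nondispersive optical fibers*, arXiv:1410.1924.

[6] I. S. Terekhov, A. V. Reznichenko, Ya. A. Kharkov, and S. K. Turitsyn, *Optimal input signal distribution and per-sample mutual information for nondispersive nonlinear optical fiber channel at large SNR*, arXiv:1508.05774.

[7] A. V. Reznichenko, A. I. Chernykh, S. V. Smirnov, and I. S. Terekhov, *The log log growth of channel capacity for nondispersive nonlinear optical fiber channel in intermediate power range. Extension of the model*, arXiv:1810.00513.

[8] G. Kramer, *Autocorrelation function for dispersion-free fiber channels with distributed amplification*, arXiv:1705.00454.

[9] M. I. Yousefi, G. Kramer, and F. R. Kschischang, *Upper bound on the capacity of the nonlinear Schrödinger channel*, arXiv:1502.06455.

[10] J. Fahs, A. Tchamkerten, and M. I. Yousefi, *Capacity-achieving input distribution in per-sample zero-dispersion model of optical fiber*, arXiv:1704.04904.

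[11] K. K. Lin and L.-S. Young, *Shear-induced chaos*, arXiv:0705.3294.

[12] D. Chemnitz and M. Engel, *Positive Lyapunov exponent in the Hopf normal form with additive noise*, arXiv:2212.06547.

[13] P. H. Baxendale, *Lyapunov exponents and shear-induced chaos for a Hopf bifurcation with additive noise*, arXiv:2312.03962.

[14] S. T. Ariaratnam and W.-C. Xie, Dynam. Stability Systems **5**, 1 (1990).

[15] P. H. Baxendale and D. W. Stroock, Probab. Theory Related Fields **80**, 169 (1988).

[16] J. Bedrossian, P. Flynn, and S. Punshon-Smith, *Negative regularity mixing for random volume preserving diffeomorphisms*, arXiv:2410.19251.

[17] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[18] H. Kunita, *Stochastic Flows and Stochastic Differential Equations* (Cambridge University Press, 1990).

[19] C. Villani, *Hypocoercivity*, Mem. Amer. Math. Soc. **202**, no. 950 (2009).
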